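# When Is the UV Outer Bound Tight? For Almost Every Broadcast Channel, Only Where Randomized Time Division Attains It

Claude

*Autonomous unpublished manuscript*

**Abstract:** Blahut–Arimoto algorithms have been proposed as a way to search through broadcast channels for those on which Marton's inner bound meets the UV outer bound. We ask what such a search can find, and whether the outer bound can be tight when the two bounds differ. We consider two receivers with private messages, and channels whose transition probabilities are positive and satisfy an explicit nondegeneracy condition. Almost every channel on fixed finite alphabets, each with at least two letters, is of this kind. For these channels, we prove that a rate pair maximizing a weighted sum rate over the UV outer bound is achievable if and only if randomized time division achieves it. There are three consequences: first, the UV outer bound is strictly loose in every direction in which it differs from Marton's inner bound; second, the channels on which it certifies a gain over randomized time division form a null set; third, for positive channels with binary input it is tight exactly where superposition coding attains it.

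**Keywords:** broadcast channel; capacity region; UV outer bound; Marton's inner bound; randomized time division; reverse hypercontractivity

## 1. Introduction

The capacity region of the two-receiver broadcast channel $p(y,z|x)$ has been studied since the work of Cover [1]. Most of the solved cases can be settled by matching Marton's inner bound (MIB) [2] with the UV outer bound (UVOB) of Nair and El Gamal [3]. In some cases, such as degraded and more capable channels, superposition coding is enough. In others, such as semi-deterministic channels, the match relies on binning [4]. A formula for the general capacity region was recently given in [5], but the alphabets of its auxiliary variables cannot be bounded.

Dou et al. [6] designed Blahut–Arimoto algorithms for the supporting hyperplanes of MIB and UVOB. They suggested running these algorithms over all channel matrices of a given size to see where the two bounds match. This raises two questions.

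1. Which coding schemes can such a search certify as optimal, apart from exceptional matrices?
2. When the search finds a gap, can UVOB still be the capacity?

The second question does not reduce to comparing single-letter expressions, because MIB is now known to be suboptimal [7].

Earlier results concern particular channels. A gap between the two bounds was established for the binary skew-symmetric channel in [8,9], and for a class of binary-input symmetric-output channels in [10]. A gap alone does not tell which bound is loose. In [11], UVOB was shown to be loose for a product of two semi-deterministic channels. The auxiliary receiver method [12] gave the same conclusion for an erasure Blackwell channel, and further examples followed in [13,14]. Each of these looseness proofs evaluates a stronger outer bound on a chosen channel. In the other direction, [15] showed that randomized time division (RTD), a scheme without binning that goes back to [16], has the same slopes as UVOB at the corner points.

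In this paper, we answer both questions for an explicit open class of channels of full measure, which we call *regular*. On a regular channel, no code of any kind attains a supporting hyperplane of UVOB unless RTD does. Table 1 compares this with earlier work.

**Table 1.** Results on the tightness of UVOB.

| Channel | Reference | Conclusion |
|---|---|---|
| some binary-input channels | [8–10] | MIB ≠ UVOB |
| a product channel, a sum channel | [11,14] | capacity ≠ UVOB |
| erasure Blackwell channel | [12] | capacity ≠ UVOB |
| every regular channel, every direction | this paper | capacity = UVOB iff RTD = UVOB |

The proof rests on a property of all reliable codes for a regular channel. Roughly, almost every transmitted symbol can be recovered in one of two ways: from the message of receiver $Z$ together with slightly less than the whole output of $Y$, or from slightly more than the whole output of $Y$ alone. If the code attains UVOB, these two kinds of symbols yield the two kinds of time slots in RTD.

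Alphabets are finite, channel alphabets have at least two letters, and logarithms are natural. We write $p$ for the channel, $q$ for input distributions and posteriors, $\bar\theta=1-\theta$, and $R=R_Y+R_Z$. Single-letter auxiliary variables are conditionally independent of $(Y,Z)$ given $X$.

Section 2 recalls the bounds and gives a criterion for membership in the RTD region. Section 3 states the results, and Section 4 develops the converse. Section 5 gives examples, and Section 6 discusses limitations. Supporting proofs are in the appendices.

## 2. Mathematical Background

### 2.1. Inner and Outer Bounds

Define
$$\Phi_Y(U)=I(U;Y)+I(X;Z|U),\qquad \Phi_Z(V)=I(V;Z)+I(X;Y|V).$$
The UV outer bound $\mathcal G$ is the compact convex set of non-negative pairs $(R_Y,R_Z)$ such that, for some $q(u,v,x)$,
$$R_Y\le I(U;Y),\qquad R\le\Phi_Y(U), \tag{1}$$
$$R_Z\le I(V;Z),\qquad R\le\Phi_Z(V). \tag{2}$$
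Marton's inner bound $\mathcal M$ is the union over $q(u,v,w,x)$ of the non-negative pairs satisfying
$$\begin{aligned}&R_Y\le I(U,W;Y),\qquad R_Z\le I(V,W;Z),\\ &R\le\min\{I(W;Y),I(W;Z)\}+I(U;Y|W)+I(V;Z|W)-I(U;V|W).\end{aligned} \tag{3}$$

The RTD region $\mathcal T$ is obtained by allowing only two types of values $w$. In a *$Y$-slot*, $U=X$ and $V$ is constant. In a *$Z$-slot*, $V=X$ and $U$ is constant. For such distributions, (3) is exactly (1) and (2) with the auxiliaries $(U,W)$ and $(V,W)$.

Let $\mathcal C$ be the private-message capacity region under vanishing average error. For $\theta\in[0,1]$, denote the maxima of $\theta R_Y+\bar\theta R_Z$ over $\mathcal T\subseteq\mathcal M\subseteq\mathcal C\subseteq\mathcal G$ by
$$T(\theta)\le M(\theta)\le C(\theta)\le G(\theta). \tag{4}$$
We need the following form of the min–max formula for $G$.

**Lemma 1** (Theorem 4 in [6]). *For each $\theta\in[0,1]$ there are $w_1,\dots,w_4\ge0$, with $w_1+w_3+w_4=\theta$ and $w_2+w_3+w_4=\bar\theta$, such that every $q(u,v,x)$ satisfies*
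$$\Psi_Y(U)+\Psi_Z(V)\le G(\theta), \tag{5}$$
*where $\Psi_Y(U)=w_1I(U;Y)+w_3\Phi_Y(U)$ and $\Psi_Z(V)=w_2I(V;Z)+w_4\Phi_Z(V)$.*

In terms of the minimizing pair $(\alpha,\beta)$ of [6], the weights are $w_3=\bar\theta\bar\alpha$, $w_4=\theta\bar\beta$, $w_1=\theta\beta-w_3$ and $w_2=\bar\theta\alpha-w_4$. For $\theta\in\{0,1\}$, take $w_3=w_4=0$.

### 2.2. A Criterion for Randomized Time Division

A *guess* of $X$ from $L$ is a random variable $g\in\mathcal X\cup\{?\}$ computed from $L$ and independent private randomness. Its *error* is $P(g\notin\{X,?\})$, and its *yield* is
$$b_g(x)=P(g=X=x).$$
For each symbol $a$ and each $\eta>0$, we have $P(g=a,\ q(a|L)<1-\eta)\le P(g=a,X\ne a)/\eta$. Thus a guess with error $e$ satisfies
$$P\big(g=X,\ q(X|L)<1-\eta\big)\le e/\eta. \tag{6}$$

The next lemma (proof in Appendix A) says that a point of UVOB lies in $\mathcal T$ if its two auxiliaries, between them, reveal the input often enough.

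**Lemma 2.** *Let $R_Y,R_Z\ge0$. Suppose that for every $\delta>0$ there are an input distribution $q$, auxiliaries $U,V$ satisfying (1) and (2) up to an additive $\delta$, and guesses $h$ from $U$ and $g$ from $V$ with errors at most $\delta$, such that*
$$b_g(x)+b_h(x)\ge q(x)-\delta\quad\text{for all }x.$$
*Then $(R_Y,R_Z)\in\mathcal T$.*

## 3. Tightness of the UV Outer Bound

**Definition 1.** A channel $p(y|x)$ is *regular* if its entries are positive and, for all inputs $x_1,x_2,x_3,x_4$ with $x_1\notin\{x_2,x_3\}$, the ratio
$$\frac{p(y|x_1)\,p(y|x_4)}{p(y|x_2)\,p(y|x_3)} \tag{7}$$
is not constant in $y$. A broadcast channel is *regular* if both $p(y|x)$ and $p(z|x)$ are regular.

Taking $x_2=x_3=x_4$ shows that a regular channel has distinct rows. Conversely, every positive binary-input channel with distinct rows is regular.

Regularity is an open condition. It also holds almost everywhere. Indeed, fix two outputs $y,y'$ and put $\ell(x)=\ln\big(p(y|x)/p(y'|x)\big)$. A positive channel can fail to be regular only if $\ell$ satisfies one of finitely many nontrivial linear equations $\ell(x_1)+\ell(x_4)=\ell(x_2)+\ell(x_3)$.

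**Theorem 1.** *Let the broadcast channel be regular and let $\theta\in[0,1]$. Every $(R_Y,R_Z)\in\mathcal C$ with $\theta R_Y+\bar\theta R_Z=G(\theta)$ belongs to $\mathcal T$. Consequently,*
$$C(\theta)=G(\theta)\iff M(\theta)=G(\theta)\iff T(\theta)=G(\theta),$$
*and $\mathcal C=\mathcal G$ if and only if $\mathcal T=\mathcal G$.*

In particular, if MIB improves on RTD in some direction on a regular channel, then UVOB is loose in that direction. The same holds if MIB is suboptimal in that direction.

The following two corollaries are proved in Appendix B. The first shows that the classical matches based on binning do not survive a generic perturbation.

**Corollary 1.** *Suppose that a broadcast channel, regular or not, has $T(\theta)<G(\theta)$. Then every sufficiently close regular channel on the same alphabets has $C(\theta)<G(\theta)$. Further, the channels for which $T(\theta)<C(\theta)=G(\theta)$ for some $\theta$ lie in a closed set of Lebesgue measure zero.*

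The superposition region with stronger receiver $Y$ is given by (2) together with $R\le I(X;Y)$; see Lemma 1 in [6]. Let $F(\theta)$ be the maximum of $\theta R_Y+\bar\theta R_Z$ over this region and its counterpart with the receivers exchanged. Let $C_Y,C_Z$ be the two point-to-point capacities.

**Corollary 2.** *Suppose that $|\mathcal X|=2$ and that both marginal channels have positive entries. Then $C(\theta)=G(\theta)$ if and only if $F(\theta)=G(\theta)$. In particular, the UV sum rate is the sum capacity if and only if it equals $\max\{C_Y,C_Z\}$.*

## 4. Converse Analysis

The lemmas and propositions of this section are proved in Appendix C.

### 4.1. Symmetrized Codes

Fix $(R_Y,R_Z)\in\mathcal C$. By Fano's inequality, there are codes with deterministic encoders and independent messages such that
$$H(M_Y)=nR_Y+o(n),\quad H(M_Z)=nR_Z+o(n),\quad H(M_Y|Y^n)+H(M_Z|Z^n)=o(n). \tag{8}$$
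Reorder the coordinates by an independent uniform permutation $\Pi$, known to everyone. All $X_l$ then have the same distribution $q_n$. Exchanging two coordinates, and adjusting $\Pi$ accordingly, preserves the joint law. We refer to this as *symmetry*.

For variables of the code, conditioning on $\Pi$ is implicit, and guesses may use $\Pi$. In single-letter expressions, $\Pi$ is instead a component of the auxiliary variable. Specifically, for a function $L$ of $\Pi$ and the messages, we regard
$$L_l=(\Pi,L,Y^{l-1},Z_{l+1}^n)$$
as an auxiliary for $X=X_l$. The *mixture* of the $L_l$ over a set of indices is $(l,L_l)$, with $l$ uniform on that set. Since $q_n$ does not depend on $l$, the right-hand sides of (1) and (2) for a mixture are the averages of their values for the $L_l$.

The following is the usual UV single-letterization [3].

**Lemma 3.** *We have*
$$I(L;Y^n)\le\sum_l I(L_l;Y),\qquad I(L;Y^n)+I(X^n;Z^n|L)\le\sum_l\Phi_Y(L_l),$$
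*and likewise with $Y$ and $Z$ exchanged.*

Write $U_l$ and $V_l$ for $L_l$ when $L=M_Y$ and $L=M_Z$, respectively. By (8) and Lemma 3, their mixtures $\bar U,\bar V$ over all indices satisfy (1) and (2) up to $o(1)$. When UVOB is attained, a short final segment of the block is enough.

**Proposition 1.** *Suppose that $\theta R_Y+\bar\theta R_Z=G(\theta)$ and $w_4>0$. For every fixed $\varepsilon\in(0,1)$, the mixture $V$ of the $V_l$ over $l>(1-\varepsilon)n$ satisfies (2) up to $o(1)$.*

### 4.2. Two Ways of Recovering a Symbol

Regularity enters through the next lemma. Its hypothesis is an approximate version of the conditions under which coding against a state known only to the encoder loses no rate; compare Theorem 10 in [17].

**Lemma 4.** *Let $p(y|x)$ be regular. For every $\delta>0$ there is $\tau>0$ with the following property, whatever the alphabets of $A,B,W$. If $(A,B,W)\to X\to Y$ is Markov and*
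$$I(A;B|W,Y)+I(X;Y|A,B,W)\le\tau,$$
*then there are guesses $g$ of $X$ from $(A,W)$ and $h$ of $X$ from $(B,W)$, with errors at most $\delta$, such that $P(g=h={?})\le\delta$.*

We apply the lemma with $B=M_Y$, taking for $A$ a quantized posterior of the input given $M_Z$ and most of $Y^n$. This posterior plays the role of the state in the Gel'fand–Pinsker converse [18]. The resulting statement holds for every sequence of codes satisfying (8), whether or not it attains UVOB.

**Proposition 2.** *Let $p(y|x)$ be regular. For every $\delta>0$ there is $\varepsilon\in(0,1)$ such that, for infinitely many $n$, there exist*

1. *an index $i\le(1-\varepsilon)n$ and a guess $g$ of $X_i$ from $(M_Z,Y^{i-1})$;*
2. *a set $J$ of at most $\delta n$ indices and, for every $l$, a guess $h_l$ of $X_l$ from $(M_Y,X_J,Y^n)$.*

*These guesses have errors at most $\delta$ and satisfy*
$$b_g(x)+b_{h_l}(x)\ge q_n(x)-\delta\quad\text{for all }x,l. \tag{9}$$

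### 4.3. Removing the Dependence on the Noise

The set of positions at which $h_l$ succeeds depends on the channel noise. It therefore cannot be included in the variable $L$ of Lemma 3. We replace it by a set that does not depend on the noise, using the two-set form of reverse hypercontractivity [19].

**Lemma 5.** *Let $(A_j,B_j)$, $j\le n$, be independent pairs whose joint distributions have all entries at least $c>0$. If $P(A^n\in\mathcal F)\ge\gamma$ and $P(B^n\in\mathcal H)\ge\gamma$, where $\gamma>0$, then*
$$P(A^n\in\mathcal F,\ B^n\in\mathcal H)\ge\gamma^{8/c^3}.$$

**Proposition 3.** *Let $p(y|x)$ be positive. For every $\delta>0$ there is $\delta'>0$, depending only on $\delta$ and the channel, with the following property. Suppose that $L\to X^n\to Y^n$ is Markov and that each $h_l$ is a guess of $X_l$ from $(L,Y^n)$ with error at most $\delta'$. Then there is a function $K=(K_1,\dots,K_n)$ of $(L,X^n)$, with $K_l\in\{X_l,?\}$, such that*
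$$H(K|L,Y^n)\le\delta n,\qquad \frac1n\sum_lP(h_l=X_l,\ K_l={?})\le\delta. \tag{10}$$

### 4.4. Proof of Theorem 1

Suppose first that $w_3=w_4=0$. By exchanging the receivers if necessary, assume $\bar\theta>0$. Choose $U,V$ satisfying (1) and (2). Applying (5) with both auxiliaries equal to $X$ gives
$$G(\theta)\ge\theta I(X;Y)+\bar\theta I(X;Z)\ge\theta I(U;Y)+\bar\theta I(V;Z)\ge G(\theta).$$
Hence $I(X;Z|V)=0$. The rows of $p(z|x)$ are distinct, so $V$ determines $X$. Lemma 2 applies with $g=X$ and $h={?}$.

Otherwise, by exchanging the receivers if necessary, assume $w_4>0$. Fix $\delta>0$ and take $\delta'\le\delta$ from Proposition 3. Apply Proposition 2 with accuracy $\delta'$ to obtain $\varepsilon$ and, for arbitrarily large $n$, the objects $i,J,g,h_l$.

*The auxiliary $V$.* Let $V$ be the mixture in Proposition 1, which satisfies (2) up to $o(1)$. Each $V_l$ in this mixture contains $(M_Z,Y^{i-1})$, because $l>i$. Exchanging coordinates $i$ and $l$ turns $g$ into a guess of $X_l$ from $V_l$. Thus there is a guess from $V$ with error at most $\delta$ and yield $b_g$.

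*The auxiliary $U$.* Apply Proposition 3 with $L=(\Pi,M_Y,X_J)$, and put $L'=(M_Y,X_J,K)$. This is a function of $\Pi$ and the messages, and
$$H(L'|Y^n)\le(1+\ln|\mathcal X|)\delta n+o(n).$$
By (8), we have $nR_Y\le I(L';Y^n)+o(n)$ and
$$\begin{aligned}nR&=H(L')+H(M_Z|L')+o(n)\\&\le I(L';Y^n)+I(X^n;Z^n|L')+(1+\ln|\mathcal X|)\delta n+o(n).\end{aligned}$$
By Lemma 3, the mixture $U$ of the $L'_l$ over all indices satisfies (1) up to $O(\delta)+o(1)$.

The symbol $K_l$ is an error-free guess from $U$. By (9) and (10), its yield is at least $q_n(x)-b_g(x)-2\delta$. Since $\delta$ is arbitrary, Lemma 2 gives $(R_Y,R_Z)\in\mathcal T$.

The equivalences follow from (4). Finally, every point of $\mathcal G$ is dominated coordinatewise by a point attaining $G(\theta)$ for some $\theta\in[0,1]$. Hence $\mathcal C=\mathcal G$ implies $\mathcal T=\mathcal G$, and the reverse implication is immediate. □

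## 5. Examples

### 5.1. A Noisy Blackwell Channel

The Blackwell channel maps $x=0,1,2$ to $(y,z)=(0,0),(0,1),(1,1)$. Its sum capacity is $\ln3$, and UVOB is tight [4].

For RTD,
$$R\le\min\{I(W;Y),I(W;Z)\}+H(X|W)\le H(X).$$
The value $\ln3$ would require $X$ to be uniform and $I(W;X|Y)=I(W;X|Z)=0$. These conditions make $W$ independent of $X$, and then $R\le\ln2$. Hence $T(\frac12)<G(\frac12)$.

Now let $a\in(0,1)$. For the three inputs, let the odds of $Y=1$ be $(a,a^2,a^{-1})$ and the odds of $Z=1$ be $(a,a^{-2},a^{-1})$. In each triple the exponents are distinct and none is the mean of the other two, so the channel is regular. Its marginals tend to those of the Blackwell channel as $a\to0$. By Corollary 1, the UV sum rate strictly exceeds the sum capacity for all sufficiently small $a>0$.

### 5.2. Positivity Alone Is Not Enough

Let $X$ consist of two bits. Send the first to $Y$ and the second to $Z$ through binary symmetric channels, each of capacity $c_0\in(0,\ln2)$. This channel is positive, and $\mathcal C=\mathcal G=[0,c_0]^2$.

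If the $Y$-slots of an RTD scheme have probability $s$, then (1) and (2) give $R\le c_0+\bar s c_0$ and $R\le c_0+sc_0$. Thus $R\le3c_0/2$ on $\mathcal T$, so the condition on (7) cannot simply be omitted from Theorem 1. By Corollary 1, UVOB becomes loose under almost every sufficiently small perturbation of this channel.

## 6. Discussion and Conclusions

On regular channels, the comparison proposed in [6] is a complete test for the tightness of UVOB, provided that the global optima are computed. A gap between the two bounds always means that the outer bound is loose. The test also does not need the full Marton optimization, since RTD gives the same answer.

The result has two limitations. First, the proof uses compactness and gives no numerical lower bound on $G(\theta)-C(\theta)$. It does not determine $C(\theta)$ when the bounds differ. Second, positivity is used in Lemma 4 and in Propositions 2 and 3. The binary skew-symmetric channel has zero entries and is not covered, although its small positive perturbations have a loose UV sum rate by Corollary 1 and [8,9]. It remains open which patterns of zeros allow the conclusion of Theorem 1.

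## Appendix A. Proofs of Results in Section 2

An auxiliary variable can be represented by the law of its posterior on the input simplex. The mean of this law is $q$. The right-hand sides of (1) and (2) are weakly continuous functions of the law, and they are affine when $q$ is fixed.

Similarly, an RTD scheme is a law on pairs (posterior, slot type). Its rate bounds depend on $q$ and on the integrals of four continuous functions. By Carathéodory's theorem, any Borel law can be replaced by one with at most $|\mathcal X|+4$ atoms. In particular, $\mathcal T$ is compact.

**Proof of Lemma 2.** Let $\delta\to0$ along a subsequence on which the yields converge and the posterior laws of $U,V$ converge weakly to $\mu,\nu$. The limits have a common mean $q$ and satisfy (1) and (2).

By (6), the posterior law of $U$ gives mass at least $b_h(x)-\delta/\eta$ to the closed set $\{\pi:\pi(x)\ge1-\eta\}$. The same holds for $V$ and $b_g$. Apply the portmanteau theorem and then let $\eta\to0$. Writing $e_x$ for the vertices of the simplex, we obtain
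$$r(x):=\mu(\{e_x\})+\nu(\{e_x\})-q(x)\ge0.$$

Let $\mu^\circ,\nu^\circ$ be the restrictions of $\mu,\nu$ to the non-vertices. Form an RTD scheme with $Y$-slots distributed according to $\nu^\circ$, with $Z$-slots distributed according to $\mu^\circ$, and with a slot of mass $r(x)$ at each $e_x$. The integral of the posterior under this measure is $q$, so its total mass is one.

The posterior law of $(U,W)$ in this scheme equals $\mu^\circ$ away from the vertices and has mean $q$. It therefore equals $\mu$. Likewise, the posterior law of $(V,W)$ is $\nu$. Thus (3) holds. □

## Appendix B. Proofs of Results in Section 3

**Proof of Corollary 1.** By Carathéodory's theorem, the auxiliary alphabets for $\mathcal T$ and $\mathcal G$ can be bounded in terms of $|\mathcal X|$. Hence $T(\theta)$ and $G(\theta)$ are continuous in the channel, and the strict inequality persists nearby. Theorem 1 gives the first assertion. It also shows that the channels in the second assertion are not regular. □

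**Proof of Corollary 2.** If one marginal channel has equal rows, its rate is zero in $\mathcal G$ and all the bounds coincide. Otherwise the channel is regular. Since $F\le C$, only the forward implication needs proof.

Suppose that $C(\theta)=G(\theta)$ and, without loss of generality, $\theta\le\frac12$. By Theorem 1, some RTD scheme has a rate pair attaining $G(\theta)$. Put $U'=(U,W)$ and $V'=(V,W)$. If either of these determines $X$, the pair lies in a superposition region.

Otherwise, slots of both types have non-degenerate inputs with positive probability. Since the input is binary, the posterior laws of $U'$ and $V'$ both give positive mass to both vertices.

Equality holds in (5) for $(U',V')$. Hence every constraint of positive weight is tight, and $U',V'$ maximize $\Psi_Y,\Psi_Z$ for the given $q$. The posterior law of $U'$ is a proper convex combination of that of $X$ and another law with mean $q$. Since $\Psi_Y$ is affine, $\Psi_Y(U')=\Psi_Y(X)$. Likewise, $\Psi_Z(V')=\Psi_Z(X)$. There are three cases.

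1. If $w_1>0$, then $w_2\ge w_1>0$, so $R_Y=I(U';Y)$ and $R_Z=I(V';Z)$. The sum bound in (3) forces $I(W;Y)=I(W;Z)=0$. Thus $R_Y\le sC_Y$ and $R_Z\le\bar sC_Z$, where $s$ is the probability of the $Y$-slots. It follows that $G(\theta)\le\max\{\theta C_Y,\bar\theta C_Z\}\le F(\theta)$.
2. If $w_1=0<w_3$, then $\Phi_Y(U')=I(X;Y)$, and the pair lies in a superposition region.
3. If $w_1=w_3=0$, then $G(\theta)=\Psi_Z(X)=\bar\theta I(X;Z)\le F(\theta)$.

The last assertion follows from $2F(\frac12)=\max\{C_Y,C_Z\}$. □

## Appendix C. Proofs of Results in Section 4

**Proof of Lemma 3.** The first inequality follows from $H(Y^n)\le nH(Y)$ and $H(Y^n|L)\ge\sum_lH(Y_l|L_l)$. Telescoping $H(Y^l,Z_{l+1}^n|L)$ over $l$ gives
$$H(Z^n|L)-H(Y^n|L)=\sum_l\big(H(Z_l|L_l)-H(Y_l|L_l)\big).$$
Adding $H(Y^n)-H(Z^n|X^n)\le nH(Y)-nH(Z|X)$ gives the second inequality. The exchanged inequalities are proved in the same way. □

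The next proofs use
$$c_l=I(X_l;Y_l|M_Z,Y^{l-1})=I(M_Y;Y_l|M_Z,Y^{l-1}).$$
By symmetry, $c_l$ is non-increasing in $l$. Also, $\sum_lc_l\le H(M_Y)$.

**Proof of Proposition 1.** Put $\psi=w_2R_Z+w_4R$, so that $G(\theta)=w_1R_Y+w_3R+\psi$. The auxiliaries $\bar U$ and $V_l$ have the same input distribution. Hence (5) gives $\Psi_Z(V_l)\le\psi+o(1)$, uniformly in $l$. The average of $\Psi_Z(V_l)$ over all $l$ is at least $\psi-o(1)$. Since $\varepsilon$ is fixed,
$$\Psi_Z(\bar V)=\psi+o(1),\qquad\Psi_Z(V)=\psi+o(1). \tag{A1}$$

We have $I(X;Y|V_l)\le c_l$. The monotonicity of $c_l$ then gives $I(X;Y|V)\le R_Y+o(1)$. Now
$$\Psi_Z(V)=(w_2+w_4)I(V;Z)+w_4I(X;Y|V),\qquad\psi=(w_2+w_4)R_Z+w_4R_Y,$$
so (A1) implies $I(V;Z)\ge R_Z-o(1)$.

It remains to prove $\Phi_Z(V)\ge R-o(1)$. This follows from (A1) if $w_2=0$, so suppose $w_2>0$. Since $\bar V$ satisfies (2) up to $o(1)$, (A1) forces $I(\bar V;Z)=R_Z+o(1)$.

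Let $d_l=I(\Pi,M_Z,Z_{l+1}^n;Z_l)$, viewed as a single-letter quantity. Then $d_l\le I(V_l;Z)$ and $\sum_ld_l\ge nR_Z-o(n)$. Therefore the non-negative differences $I(V_l;Z)-d_l$ sum to $o(n)$. By symmetry, $d_l$ is non-increasing, so its average over the final segment is at most $R_Z+o(1)$. Hence $I(V;Z)\le R_Z+o(1)$, and (A1) gives the claim. □

**Proof of Lemma 4.** It suffices to treat constant $W$. In general, we apply that case to each $w$ for which the conditional sum is at most $\sqrt\tau$. The remaining values have probability at most $\sqrt\tau$, and there we output "?". Below, $o(1)$ refers to $\tau\to0$ and depends only on the channel. Let $c=\min p(y|x)$.

Since the rows are distinct, $I(X;Y)$ vanishes only for deterministic inputs. By compactness of the simplex, there is a function $f$ with $P(X\ne f(A,B))=o(1)$.

Let $Q=P_A\times P_B$, and put
$$\varrho(a,b)=\frac{P(a,b)}{Q(a,b)},\qquad k_y(a,b)=\frac{P(y|a)P(y|b)}{P(y)}\in[c^2,1/c].$$
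Pinsker's inequality applied to $I(A;B|Y)$ gives
$$E_Q\big|\varrho\cdot p(y|f)-k_y\big|=o(1)\quad\text{for every }y. \tag{A2}$$
Hence, outside a set of $Q$-probability $o(1)$, we have for all $y$
$$\ln\varrho(a,b)+\ln p(y|f(a,b))=\ln P(y|a)+\ln P(y|b)-\ln P(y)+o(1). \tag{A3}$$

Draw $a,a'\sim P_A$ and $b,b'\sim P_B$ independently, and let
$$(x_1,x_2,x_3,x_4)=\big(f(a,b),f(a,b'),f(a',b),f(a',b')\big).$$
With probability $1-o(1)$, (A3) holds at all four corners. Taking the alternating sum shows that the logarithm of (7) is within $o(1)$ of a constant in $y$. There are only finitely many quadruples of inputs. For small $\tau$, regularity therefore forces $x_1\in\{x_2,x_3\}$.

Let $s(a,b)$ and $t(a,b)$ be the conditional probabilities of $x_2\ne x_1$ and of $x_3\ne x_1$, given $(a,b)$. These events are conditionally independent, so $E_Q[st]\le\xi^3$ for some positive $\xi=o(1)$. Thus $Q(s>\xi,\ t>\xi)\le\xi$.

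Define $g(a)$ to be the symbol $x$ with $P_B\{b:f(a,b)\ne x\}\le\xi$, if one exists, and "?" otherwise. Define $h(b)$ in the same way. Each of the events $\{g\notin\{f,?\}\}$, $\{h\notin\{f,?\}\}$ and $\{g=h={?}\}$ has $Q$-probability at most $\xi$. By (A2), any event $E$ depending on $(a,b)$ satisfies $P(E)\le Q(E)/c^2+o(1)$. Together with $P(X\ne f(A,B))=o(1)$, this proves the lemma. □

**Proof of Proposition 2.** Let $\kappa\in(0,1/16)$ be small, to be chosen in terms of $\delta$ and the channel.

*Step 1: a final window on which $c_l$ is nearly constant.* Pass to a subsequence along which $c_{\lceil(1-s)n\rceil}$ has a limit $c(s)$ for every rational $s\in(0,1)$. This function is bounded and monotone. Choose a rational $s<\min\{\delta,1\}$ with $c(s)-c(0+)<\kappa$. Put $k=\lceil(1-s)n\rceil$ and $m=n-k+1$.

The lower limit of the average of $c_l$ over $k\le l\le n$ is at least $c(0+)$. Hence, for large $n$ in the subsequence, $sn\le m\le\delta n$ and
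$$\sum_{l=k}^nc_l\ge m(c_k-\kappa). \tag{A4}$$

*Step 2: the state.* Since the channel is positive, $I(X;Y)$ is a Lipschitz function of the input distribution. Partition the simplex into $N=O(\kappa^{-|\mathcal X|})$ convex cells, on each of which this function varies by at most $\kappa$.

For $l\ge k$, let $S_l$ be the cell containing the posterior of $X_l$ given $(M_Z,Y^{k-1})$. The posterior given $S_l$ lies in the same cell. By symmetry,
$$I(X_l;Y_l|S_l)\le I(X_l;Y_l|M_Z,Y^{k-1})+\kappa=c_k+\kappa. \tag{A5}$$

*Step 3: telescoping.* Put $W_l=(Y^{l-1},S_{l+1}^n)$ and
$$\sigma_l=I(M_Y;S_l|W_l,Y_l)+I(X_l;Y_l|M_Y,W_l,S_l).$$
All the states are functions of $(M_Z,Y^{k-1})$, so $(M_Y,W_l,S_l)\to X_l\to Y_l$ is Markov. Therefore
$$\begin{aligned}H(M_Y|W_l,S_l)-H(M_Y|W_l,Y_l)&=I(M_Y;Y_l|W_l,S_l)-I(M_Y;S_l|W_l,Y_l)\\&=I(X_l;Y_l|W_l,S_l)-\sigma_l\\&\le c_k+\kappa-\sigma_l,\end{aligned}$$
where the last step uses (A5).

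For $l<n$, the tuples $(W_l,Y_l)$ and $(W_{l+1},S_{l+1})$ coincide. The left-hand sides, summed over $k\le l\le n$, thus equal
$$H(M_Y|Y^{k-1},S_k^n)-H(M_Y|Y^n)\ge H(M_Y|M_Z,Y^{k-1})-o(n)\ge\sum_{l=k}^nc_l-o(n).$$
By (A4), $\sum_l\sigma_l\le3\kappa m$ for large $n$. Hence there is an index $i$ with
$$n-2\sqrt\kappa\,m<i\le n-\sqrt\kappa\,m,\qquad\sigma_i\le4\sqrt\kappa.$$
Take $\varepsilon=s\sqrt\kappa$.

For small $\kappa$, Lemma 4 applies with accuracy $\delta/6$ to $(A,B,W)=(S_i,M_Y,(\Pi,W_i))$. It gives guesses $g$ from $(S_i,W_i)$ and $h$ from $(M_Y,W_i)$ with
$$b_g(x)+b_h(x)\ge q_n(x)-\delta/2.$$
Since $(S_i,W_i)$ is a function of $(M_Z,Y^{i-1})$, the guess $g$ has the required form.

*Step 4: replacing the states by input symbols.* This is a pinning argument in the style of [20]. Let $\Gamma=S_{i+1}^n$, so that $H(\Gamma)\le2\sqrt\kappa\,m\ln N$. There are at least $m/2$ indices in $\{k,\dots,i\}$. By the chain rule, one of them, say $j$, satisfies
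$$I(\Gamma;X_j|M_Y,X_J,Y^n)\le4\sqrt\kappa\ln N,\qquad J=\{k,\dots,j-1\}. \tag{A6}$$

Exchanging coordinates $i$ and $j$ leaves $\Gamma$ unchanged. It turns $h$ into a guess of $X_j$ from $(M_Y,Y^n,\Gamma)$ with the same error and yield. In this guess, replace $\Gamma$ by a fresh sample from its conditional law given $(M_Y,X_J,Y^n)$.

The right-hand side of (A6) tends to zero with $\kappa$. For small $\kappa$, Pinsker's inequality shows that the replacement changes the error and each yield by at most $\delta/2$. This gives $h_j$. Symmetry gives $h_l$ for every $l\notin J$, and for $l\in J$ we take $h_l=X_l$. □

**Proof of Lemma 5.** For completeness, we give a proof by the sequential coupling method of [21].

Consider one pair, with law $P$ and marginals $P_1,P_2$. For distributions $\mu,\nu$, put $d=\|\mu-P_1\|_1+\|\nu-P_2\|_1$. If $d\le c$, then
$$\pi=P+(\mu-P_1)\times P_2+P_1\times(\nu-P_2)$$
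is a coupling of $\mu,\nu$ with $D(\pi\|P)\le\chi^2(\pi\|P)\le d^2/c$. If $d>c$, the product coupling has divergence at most $\ln(1/c)\le d^2/c^3$. In both cases, Pinsker's inequality gives a coupling with
$$D(\pi\|P)\le4c^{-3}\big(D(\mu\|P_1)+D(\nu\|P_2)\big). \tag{A7}$$

For distributions on $n$ coordinates, couple the conditional laws of the next coordinates in this way, one step at a time. By the chain rule, (A7) continues to hold.

Take $\mu,\nu$ to be the laws of $A^n,B^n$ conditioned on $\mathcal F,\mathcal H$, respectively. Then $\pi$ is supported on $\mathcal F\times\mathcal H$, so
$$-\ln P(\mathcal F\times\mathcal H)\le D(\pi\|P)\le8c^{-3}\ln(1/\gamma).\qquad\square$$

**Proof of Proposition 3.** Let $r\ge3$ be a large integer and put $\gamma=r^{-2}$.

*Step 1: slightly better channels.* With $u=1/|\mathcal Y|$, define
$$p_k(y|x)=u+(1-\gamma)^{-k}\big(p(y|x)-u\big),\qquad0\le k\le r.$$
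For large $r$, these are positive channels. The channel $p_k$ is obtained from $p_{k+1}$ by replacing the output, with probability $\gamma$, by a uniform symbol. Doing this independently in each coordinate gives a Markov chain
$$L\to X^n\to Y^{(r)}\to\dots\to Y^{(0)}=Y^n.$$
A coordinate of $Y^{(k)}$ differs from that of $Y^n$ with probability at most $1/r$. By Fano's inequality,
$$H(Y^{(k)}|Y^n)\le n\cdot O(r^{-1}\ln r). \tag{A8}$$
Given $X^n$, Lemma 5 applies to $(Y^{(k)},Y^{(k+1)})$. Let $\gamma'>0$ be the resulting lower bound for two sets of probability at least $\gamma$. It can be chosen independently of $k$, $n$ and $X^n$.

*Step 2: nearly nested events.* Set $\eta_r=1/r$ and $\eta_k=\gamma\gamma'\eta_{k+1}$ for $k<r$. Fix a position $l$, and write $\pi_k(a)=P(X_l=a|L,Y^{(k)})$. Define
$$E_k=\{\pi_k(X_l)\ge1-\eta_k\},\qquad D_k=\{P(E_k|L,X^n)\ge\gamma\}.$$
The event $D_k$ depends only on $(L,X^n)$. We claim that, for $k<r$,
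$$P(E_k\setminus D_k)\le\gamma,\qquad P(D_k\setminus E_{k+1})\le2\gamma. \tag{A9}$$
The first bound follows from the definition of $D_k$.

For the second, let $\mathcal F_a$ be the set, depending on $L$, of values of $Y^{(k)}$ for which $\pi_k(a)\ge1-\eta_k$. These sets are disjoint. Put
$$f_a=P\big(Y^{(k)}\in\mathcal F_a\,\big|\,L,Y^{(k+1)}\big).$$

Condition on a value of $(L,X^n)$ in $D_k$ with $X_l=a$. The event $\{Y^{(k)}\in\mathcal F_a\}$ then has probability at least $\gamma$. Its intersection with $\{f_a<\gamma'\}$ has probability less than $\gamma'$, by the Markov property. Lemma 5 therefore shows that $\{f_a<\gamma'\}$ has conditional probability less than $\gamma$. Thus
$$P\big(D_k\cap\{f_{X_l}<\gamma'\}\big)\le\gamma.$$

On the other hand, Markov's inequality and the Markov property give
$$\sum_aP(f_a\ge\gamma',\ X_l\ne a)\le\frac1{\gamma'}\sum_aP(Y^{(k)}\in\mathcal F_a,\ X_l\ne a)\le\frac{\eta_k}{\gamma'}.$$
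Since $f_a$ is a function of $(L,Y^{(k+1)})$, it follows that
$$\sum_aP\big(f_a\ge\gamma',\ \pi_{k+1}(a)<1-\eta_{k+1}\big)\le\frac{\eta_k}{\gamma'\eta_{k+1}}=\gamma.$$
This proves (A9).

*Step 3: choosing a level.* From now on, probabilities are also averaged over a uniform position $l$. The increments $P(E_{k+1})-P(E_k)$ sum to at most one, so one of them is at most $1/r$. Fix such a $k$. By (A9), $P(E_k\setminus E_{k+1})\le3\gamma$, and hence
$$P(E_{k+1}\,\triangle\,D_k)\le1/r+6\gamma.$$
Define $K_l=X_l$ when $D_k$ holds at position $l$, and $K_l={?}$ otherwise.

From $(L,Y^{(k+1)})$, estimate $K_l$ by the symbol $a$ with $\pi_{k+1}(a)\ge1-\eta_{k+1}$, or by "?" if there is none. The average probability that this estimate differs from $K_l$ is at most $1/r+6\gamma+\eta_{k+1}=O(1/r)$. Fano's inequality and (A8) give
$$H(K|L,Y^n)\le n\cdot O(r^{-1}\ln r).$$

Finally, (6) and (A9) give
$$P(h_l=X_l,\ K_l={?})\le\frac{\delta'}{\eta_0}+P(E_0\setminus D_k)\le\frac{\delta'}{\eta_0}+(3r+1)\gamma.$$
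Choose $r$ large in terms of $\delta$ and the channel, and then put $\delta'=\eta_0/r$. This proves (10). □
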